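\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{On the Vulnerability of Clustered Social Networks\\ to Majority Illusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent is under majority illusion when most of its neighbours hold the opinion of the global minority. We determine how much clustering guarantees that almost all agents can be under illusion at once. Consider networks of $n$ agents with degrees between $d$ and $n/d$ in which, for every agent, a random friend of a random friend is again a friend with probability at least $\kappa$, where $0<\kappa\le\frac12$. We prove that every such network can be labelled so that all but an $O(\log(1/\kappa)/\log d)$ fraction of the agents are under illusion. The best guarantee over these networks tends to the whole population, as $d$ grows, if and only if $\kappa=d^{-o(1)}$. If the minority is limited to a $\frac12-\eta$ share, for small $\eta$ with $d^{-1/3}\le\eta\le\kappa$, the largest fraction that such a network can keep free of illusion is $\Theta(\log(1/\kappa)/\log(1/\eta))$. Deciding whether \emph{every} agent can be under illusion remains NP-complete for fixed $d$ and $\kappa$.
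\end{abstract}

\section{Introduction}

People estimate public opinion by looking at their friends, and the estimate can be badly wrong. An opinion held by a minority may appear to be the majority view in most neighbourhoods. Lerman, Yan and Wu \cite{LYW} named this phenomenon \emph{majority illusion}. Their explanation rests on differences in popularity: an opinion held by agents of high degree is seen more often than it is held.

Illusion can also arise when all agents are equally popular. Take ten disjoint cliques of twenty agents. Colour eleven agents red in each of nine cliques, and colour all other agents blue. Only 99 of the 200 agents are red, yet 180 of them see a red majority. The surplus of blue agents is hidden in a single community.

Real networks are clustered in a much weaker sense. Friends of friends are often friends \cite{WS}, but circles of friends overlap, and most of an agent's links may lead elsewhere. Grandi, Lisowski, Ramanujan and Turrini \cite{GLRT} proved that it is NP-complete to decide whether a given fraction $q>\frac12$ of the agents can be under illusion. They asked how the level of clustering affects the existence of illusion and the complexity of this problem, and noted that a disjoint union of cliques never has everybody under illusion. This raises the hope that clustering protects a network.

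\paragraph{Our contribution.}
We show that, in sparse networks of large degree, clustering does the opposite. Let $\Net(d,\kappa)$ be the class of networks in which every degree lies between $d$ and $n/d$, and in which a random friend of a random friend of any agent is that agent's friend with probability at least $\kappa$. For $0<\kappa\le\frac12$ we prove the following.

\begin{enumerate}
\item For $d^{-1/3}\le\eta\le\frac12$, every network in $\Net(d,\kappa)$ has a minority of at most $(\frac12-\eta)n$ agents which puts all but an $O(\log(1/\kappa)/\log(1/\eta))$ fraction of the agents under illusion (Theorem~\ref{thm:induce}).
\item This is optimal up to a constant factor, for all sufficiently small $\eta$ with $d^{-1/3}\le\eta\le\kappa$ (Theorem~\ref{thm:tight}).
\item For fixed $\alpha\in(0,1]$ and large $d$, some network in $\Net(d,d^{-\alpha})$ keeps an $\Omega(\alpha^2)$ fraction free of illusion under every labelling (Theorem~\ref{thm:exact}). So clustering guarantees that almost everybody can be misled exactly when $\kappa=d^{-o(1)}$ (Corollary~\ref{cor:threshold}).
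\item On $\Net(d,\kappa)$, the problem of \cite{GLRT} is trivial for $q<1$ once $d$ is large in terms of $q$ and $\kappa$. For $q=1$ it is NP-complete (Theorem~\ref{thm:complexity}).
\end{enumerate}

The first result needs no differences in popularity. It applies to regular networks, and the random labelling in its proof makes every agent red with the same probability. Our constants are large and not optimised, so the results should be read as asymptotic.

\paragraph{Other related work.}
We know of no earlier result that derives illusion for almost all agents from a lower bound on clustering. The closest lines of research are the following.

\emph{Existence of Illusion.} Venema-Los, Christoff and Grossi \cite{VCG} show that every network has a labelling with more than half of the agents under a weak form of illusion, in which ties count. They obtain the strict form for bipartite networks of odd order and for specially constructed regular networks. Venema-Los et al.\ \cite{VCDG} study independent and degree-based labellings of large random networks. Related extremal questions appear in the study of local majorities \cite{Peleg}.

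\emph{Detection and Elimination.} The parameterised complexity of detecting illusion is studied in \cite{GKLRT,SS}. In particular, Schierreich and Schlotter \cite{SS} treat networks that are few deletions away from a disjoint union of cliques. Removing illusion from a given labelling is the subject of \cite{GLRT,DDNRV,FLLSSW}.

\emph{Techniques.} Our measure of clustering is a random-walk version of the closure coefficient of Yin, Benson and Leskovec \cite{YBL}. Extracting groups from triangles is in the spirit of Gupta, Roughgarden and Seshadhri \cite{GRS}. Lemma~\ref{lem:scales} was suggested by Spitzer's identity \cite{Spitzer}, although our proof is direct. Our extremal networks are mixed-membership models \cite{ABFX}, with weights modelled on the series representation of stable laws \cite{LWZ}. Their analysis uses an inequality of Feige \cite{Feige}.

\paragraph{Paper structure.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:induce} constructs illusions, and Section~\ref{sec:limit} constructs networks that limit them. Section~\ref{sec:verify} deals with complexity, and Section~\ref{sec:concl} lists open questions. The technical proofs for Section~\ref{sec:limit} are in the appendix.

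\section{Preliminaries}\label{sec:prelim}

A \emph{social network} is a finite simple undirected graph $(N,E)$ with $n=|N|$ agents, none of them isolated. We write $E(i)$ for the set of neighbours of $i$, and $d_i=|E(i)|$ for its degree. We also write $[k]=\{1,\dots,k\}$ and $z_+=\max\{z,0\}$.

\paragraph{Labellings.}
A \emph{labelling} is a vector $x\in\{+1,-1\}^N$, where $+1$ stands for red and $-1$ for blue. Its mean is $\bar x$, and the \emph{red lead} at $i$ is $\mu_i(x)=\sum_{j\in E(i)}x_j$. As in \cite{GLRT}, all majorities are strict. Agent $i$ is \emph{under illusion} if $\bar x\,\mu_i(x)<0$, and is \emph{free of illusion} otherwise. When $\bar x\ne0$ we name the colours so that red is the minority.

\begin{definition}
A network \emph{admits a $q$-majority illusion} if some labelling puts at least $qn$ agents under illusion. For $\eta>0$, an \emph{$\eta$-minority labelling} is one with at most $(\frac12-\eta)n$ red agents.
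\end{definition}

\paragraph{Clustering.}
We measure clustering by the probability that two steps of a random walk from an agent end at one of its neighbours.

\begin{definition}
The \emph{closure} of agent $i$ is
\[
\cl(i)=\frac1{d_i}\sum_{j\in E(i)}\frac{|E(i)\cap E(j)|}{d_j}.
\]
For a positive integer $d$, the class $\Net(d,\kappa)$ consists of all networks in which every agent has $d\le d_i\le n/d$ and $\cl(i)\ge\kappa$.
\end{definition}

In a $D$-regular network, $\cl(i)$ is $1-1/D$ times the usual local clustering coefficient. Both kinds of degree bound are needed for our results. Neither a disjoint union of triangles nor a complete network admits a $\frac12$-majority illusion \cite{VCG}.

\paragraph{Probabilistic tools.}
We use the inequalities of Chebyshev, Chernoff, Bernstein and Paley--Zygmund, and Hoeffding's inequality, which also holds for sampling without replacement \cite{Hoeffding}. We need two further facts.
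\begin{itemize}
\item[(F)] If $X$ is a sum of independent nonnegative random variables, each of mean at most $M$, where $M>0$, then $\Pb(X<\Ex X+M/12)\ge1/13$ \cite{Feige}.
\item[(R)] A sum of $r$ independent $\pm1$ variables, each taking either value with probability at least $1/5$, takes any given value with probability $O(r^{-1/2})$ \cite{Rogozin}.
\end{itemize}

\section{Inducing Illusion}\label{sec:induce}

We imitate the example of the ten cliques. We colour a few randomly chosen groups blue, and give red a slight advantage everywhere else. The difficulty is that an agent meets many groups, in shares of very different sizes, so no single density of blue groups need work for it. We will show that most densities on a logarithmic scale do.

\paragraph{Groups.}
For each $w\in N$ and $t\in[n]$, form the \emph{group}
\[
B_{w,t}=\{j\in E(w):d_j\le t\}.
\]
Groups with different indices are treated as distinct. The \emph{weight} $\lambda_B$ of $B=B_{w,t}$ is $\frac1t-\frac1{t+1}$ if $t<n$, and $\frac1n$ if $t=n$. For each $w\in E(j)$, the groups $B_{w,t}$ containing $j$ have total weight $1/d_j$. Hence
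\begin{equation}\label{eq:cover}
\sum_{B\ni j}\lambda_B=1\qquad\text{for every agent }j.
\end{equation}
Given an agent $i$, let $a_B=|B\cap E(i)|/d_i$. By \eqref{eq:cover} we have $\sum_B\lambda_Ba_B=1$. Define
\[
\omega_i=\sum_B\lambda_Ba_B^2\in(0,1],\qquad c_i=\sum_{j\in E(i)}\frac1{d_j}.
\]
Note that $\sum_ic_i=n$. The number $\omega_i$ is large when the neighbours of $i$ are concentrated in few groups. Clustering enters the argument only through the next lemma.

\begin{lemma}\label{lem:omega}
Every agent satisfies $\omega_i\ge\cl(i)^3/(8c_i)$.
\end{lemma}

\begin{proof}
Let $\kappa=\cl(i)$, which we may assume positive, and put $\tau=\kappa d_i/(2c_i)$. At most $\tau c_i=\kappa d_i/2$ neighbours of $i$ have degree below $\tau$. Let $\mathcal F$ consist of the groups $B_{w,t}$ with $w\in E(i)$ and $t\ge\tau$. Their total weight is at most $d_i/\tau=2c_i/\kappa$, while
\[
\sum_{B\in\mathcal F}\lambda_Ba_B\ \ge\ \frac1{d_i}\sum_{j\in E(i):\,d_j\ge\tau}\frac{|E(i)\cap E(j)|}{d_j}\ \ge\ \frac\kappa2 .
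\]
The Cauchy--Schwarz inequality gives $\omega_i\ge(\kappa/2)^2/(2c_i/\kappa)$.
\end{proof}

\paragraph{Active groups.}
Given a density $\delta>0$, let $\xi_B$ be independent Poisson variables with means $\delta\lambda_B$. A group is \emph{active} if $\xi_B\ge1$, and an agent is \emph{covered} if it lies in an active group. By \eqref{eq:cover}, every agent is uncovered with probability $e^{-\delta}$. The share of the neighbours of $i$ that are covered is at most
\[
X_\delta=\sum_Ba_B\xi_B ,
\]
which has mean $\delta$. The key fact is that, for most densities, $X_\delta$ is very likely to fall noticeably below its mean.

\begin{lemma}\label{lem:scales}
For every agent $i$, with $\omega=\omega_i$,
\[
\int_0^1\Pb\bigl(X_\delta>(1-\omega/6)\delta\bigr)\,\frac{d\delta}\delta\ \le\ 5\ln\frac6\omega .
\]
\end{lemma}

\begin{proof}
Let $\psi(s)=\sum_B\lambda_B(1-e^{-sa_B})$, so that $\Ex e^{-sX_\delta}=e^{-\delta\psi(s)}$. For $s\ge1$ put
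\[
g(s)=1-\frac\omega6-\frac{\psi(s)}s .
\]
Since $\psi$ is concave and $\psi(0)=0$, the function $g$ is nondecreasing. Since $1-e^{-a}\le a-a^2/3$ on $[0,1]$, we have $\psi(1)\le1-\omega/3$. Hence $\omega/6\le g<1$. Put $\rho(s)=sg'(s)/g(s)\ge0$.

As $s$ runs over $[1,\infty)$, the value $\delta=1/(sg(s))$ decreases continuously from above $1$ to $0$, and $-d\delta/\delta=(1+\rho)\,ds/s$. For such a pair $s,\delta$, let $V=\exp(\delta\psi(s)-sX_\delta)$. Then $\Ex V=1$ and
\[
\Ex[V\ln V]=\delta\bigl(\psi(s)-s\psi'(s)\bigr)=\delta s^2g'(s)=\rho(s).
\]
If $X_\delta>(1-\omega/6)\delta$, then $V<e^{-\delta sg(s)}=1/e$. The function $v\ln v-v+1$ is nonnegative, and it exceeds $1/4$ when $v<1/e$. By Markov's inequality, the probability in the lemma is therefore at most $\min\{1,4\rho\}$. As $\min\{1,4\rho\}(1+\rho)\le5\rho$, the integral is at most
\[
5\int_1^\infty\frac{g'(s)}{g(s)}\,ds\ \le\ 5\ln\frac6\omega.\qedhere
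\]
\end{proof}

We can now prove the main result. It also covers networks in which only some agents are clustered.

\begin{theorem}\label{thm:induce}
There is an absolute constant $C$ with the following property. Let $\kappa,\eta\in(0,\frac12]$, and consider a network with all degrees at most $\eta^3n$. Let $W$ be the set of agents with $\cl(i)\ge\kappa$ and $d_i\ge\eta^{-3}$. Then some $\eta$-minority labelling puts all but at most
\[
C\,\frac{\ln(1/\kappa)}{\ln(1/\eta)}\,n
\]
agents of $W$ under illusion.
\end{theorem}

\begin{proof}
Write $L=\ln(1/\eta)$. We may assume that $\eta$ is below a small absolute constant and that $\kappa\ge\eta^{1/50}$. Otherwise the bound exceeds $n$ for a suitable $C$.

Choose $\delta\in[\eta^{1/2},\eta^{1/4}]$ with probability density $4/(L\delta)$, and activate groups at density $\delta$. Colour the covered agents blue. Colour each remaining agent red independently with probability $p=(\frac12-2\eta)e^\delta<1$, and blue otherwise.

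\emph{Red is a minority.} Condition on $\delta$. Every agent is red with probability $\frac12-2\eta$. Let $\lambda(j,j')\le1$ be the total weight of the groups containing both $j$ and $j'$. For $j\ne j'$, the indicators of being red have covariance
\[
(\tfrac12-2\eta)^2\bigl(e^{\delta\lambda(j,j')}-1\bigr)\le\lambda(j,j').
\]
For $j=j'$ the covariance is at most $1=\lambda(j,j)$. Every group has at most $\eta^3n$ members, so by \eqref{eq:cover} the number of red agents has variance at most $\sum_B\lambda_B|B|^2\le\eta^3n^2$. By Chebyshev's inequality, it exceeds $(\frac12-\eta)n$ with probability at most $\eta$.

\emph{Most agents of $W$ see a red majority.} At most $\eta^{1/10}n$ agents have $c_i>\eta^{-1/10}$. Let $i$ be any other agent of $W$. Lemma~\ref{lem:omega} gives $\omega_i\ge\eta^{4/25}/8\ge12\eta^{1/4}$, and hence $\delta\omega_i/6-\delta^2\ge\eta^{3/4}$.

Condition on $\delta$ and on the variables $\xi_B$, and suppose that $X_\delta\le(1-\omega_i/6)\delta$. The expected share of red among the neighbours of $i$ is then at least
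\[
p\Bigl(1-\delta+\frac{\delta\omega_i}6\Bigr)
\ge\Bigl(\frac12-2\eta\Bigr)\Bigl(1-\delta^2+\frac{\delta\omega_i}6\Bigr)
\ge\Bigl(\frac12-2\eta\Bigr)(1+\eta^{3/4})\ge\frac12+\eta .
\]
By Hoeffding's inequality, $\mu_i(x)\le0$ has conditional probability at most $e^{-2\eta^2d_i}\le\eta$. Lemmas~\ref{lem:omega} and~\ref{lem:scales} now give
\[
\Pb(\mu_i(x)\le0)\le\eta+\frac{20}L\ln\frac6{\omega_i}\le\eta+\frac{20}L\Bigl(\ln\frac{48}{\kappa^3}+c_i\Bigr).
\]

If the outcome is not an $\eta$-minority labelling, replace it by the all-blue one. Since $\sum_ic_i=n$, the expected number of agents of $W$ who are free of illusion is at most
\[
\Bigl(\eta^{1/10}+2\eta+\frac{20}L\Bigl(\ln\frac{48}{\kappa^3}+1\Bigr)\Bigr)n=O\Bigl(\frac{\ln(1/\kappa)}L\,n\Bigr).
\]
Some outcome attains this bound.
\end{proof}

Taking $\eta=d^{-1/3}$ yields the following.

\begin{corollary}\label{cor:induce}
For $d\ge8$ and $\kappa\in(0,\frac12]$, every network in $\Net(d,\kappa)$ has a labelling which leaves at most $3Cn\ln(1/\kappa)/\ln d$ agents free of illusion.
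\end{corollary}

\section{Limiting Illusion}\label{sec:limit}

In a union of many large cliques of equal size, an $\eta$-minority can mislead all but an $O(\eta)$ fraction of the agents. One might therefore suspect that the logarithm in Theorem~\ref{thm:induce} is an artefact of the proof. We show that it is necessary. In our networks each agent divides its attention among many communities according to a power law, so that every density of blue communities leaves some agents free of illusion.

\paragraph{Attention weights.}
For $\gamma\in(0,1]$ and an integer $k\ge1$, let
\[
a_l=\frac{l^\gamma-(l-1)^\gamma}{k^\gamma}\qquad(l\in[k]).
\]
These weights are nonincreasing and sum to $1$. A \emph{weighted sum} is a random variable $S=\sum_lZ_l$ with $Z_l=a_lY_l$, where the $Y_l$ are independent and identically distributed, have mean zero, and take finitely many values in $[-2,2]$. For $t>0$ put
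\[
T(t)=\sum_l\Ex\bigl[|Z_l|\,\one_{Z_l<-t}\bigr].
\]

\begin{lemma}\label{lem:weights}
For every weighted sum $S$ and every $t\ge1/k$,
\[
\Pb(S\le-t/2)\ge\frac\gamma{30}\min\Bigl\{\frac{T(t)}t,\frac18\Bigr\}
\qquad\text{and}\qquad
\Pb(S\le t/2)\ge\frac\gamma{240}.
\]
\end{lemma}

\paragraph{Community network.}
Take $n=b^3$ agents and $m=b^2$ communities. Agent $i$ gives attention $a_l$ to community $h_l(i)$, where each map $h_l:N\to[m]$ takes every value exactly $b$ times. For a parameter $0<D\le b$, join distinct agents $i,j$ independently with probability
\begin{equation}\label{eq:w}
w_{ij}=\frac Db\sum_{l,l'}a_la_{l'}\,\one_{h_l(i)=h_{l'}(j)} .
\end{equation}
For suitable maps $h_l$, the red leads of every labelling are governed by a weighted sum.

\begin{lemma}\label{lem:network}
Let $b$ be an integer larger than an absolute constant, and let $n=b^3$. Let $0<D\le b$ satisfy $a_1^4D^2\ge b^{1.1}$. Fix two functions $\varphi_1,\varphi_2:[-2,2]\to[0,1]$, and put $\zeta=3k\ln(n+1)/b$. There is a network on $n$ agents with the following properties.
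\begin{enumerate}
\item[(a)] Every agent has $0.99D\le d_i\le1.01D$ and $\sum_{j\in E(i)}|E(i)\cap E(j)|\ge0.9\,a_1^6D^3/b$.
\item[(b)] For every $x\in\{\pm1\}^N$ there are a weighted sum $S$, numbers $s_i\in[-2,2]$ with $\sum_is_i=0$, and numbers $e_i$, such that $\mu_i(x)=D(\bar x+s_i)+e_i$ and
\begin{gather}
\tfrac12\Ex\varphi(S)-\zeta\le\frac1n\sum_i\varphi(s_i)\le2\,\Ex\varphi(S)+\zeta\quad\text{for }\varphi\in\{\varphi_1,\varphi_2\},\label{eq:sample}\\
\Bigl|\sum_{i\in U}e_i\Bigr|\le5\bigl(\sqrt{D|U|n}+n\bigr)\quad\text{for all }U\subseteq N.\label{eq:noise}
\end{gather}
\end{enumerate}
\end{lemma}

These two lemmas give a bound matching Theorem~\ref{thm:induce}.

\begin{theorem}\label{thm:tight}
There are absolute constants $c,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$ and $\eta\le\kappa\le\frac12$, and let $d\ge\eta^{-3}$ be an integer. Then there is a network in $\Net(d,\kappa)$ in which every $\eta$-minority labelling leaves at least
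\[
c\,\frac{\ln(1/\kappa)}{\ln(1/\eta)}\,n
\]
agents free of illusion.
\end{theorem}

\begin{proof}
Take $b=D=2d$, $k=\lceil1/\eta\rceil$ and $\gamma=\ln(1/\kappa)/(12\ln k)$. Then $a_1=\kappa^{1/12}$ and $a_1^4D^2\ge d^{-1/9}b^2\ge b^{1.1}$. Apply Lemma~\ref{lem:network} with $\varphi_1(s)=\varphi_2(s)=\one_{s\le\eta/2}$. By (a), all degrees lie in $[d,n/d]$ and $\cl(i)\ge0.9\sqrt\kappa/1.01^2\ge\kappa$.

Let $x$ be an $\eta$-minority labelling, so that $\bar x\le-2\eta$. By Lemma~\ref{lem:weights} with $t=\eta$, and by \eqref{eq:sample}, at least $(\gamma/480-\zeta)n$ agents have $s_i\le\eta/2$. Let $U$ consist of those among them who are under illusion. Each $i\in U$ has $e_i\ge\eta D$. Hence \eqref{eq:noise} gives $\eta D|U|\le10\sqrt D\,n$, and so $|U|\le10d^{-1/6}n$.

Now $\zeta=O(d^{-2/3}\ln d)$, whereas $\gamma\ge\ln2/(12\ln d)$. If $\eta_0$ is small enough, then $d$ is large and at least $\gamma n/500$ agents are free of illusion. Finally, $\ln k\le2\ln(1/\eta)$.
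\end{proof}

\paragraph{Narrow minorities.}
A minority of just under one half can also exploit the errors $e_i$. To control it, we add a regular layer of random edges, which forces the red leads to have average absolute value $\Omega(\sqrt d)$. The leads sum to approximately zero. So if almost all of them are positive, the remaining few must be very negative. The next lemma rules this out.

\begin{lemma}\label{lem:tail}
Let $S$ be a weighted sum and $t\ge1/k$. If $\rho=\Pb(S\le-t/2)<\gamma/2000$, then for every $u>0$,
\[
\Ex(-S-u)_+\le\frac{30t\rho}\gamma+\frac{24t^2}u .
\]
\end{lemma}

The regular layer joins each agent $i$ to $\pi_1(i),\dots,\pi_d(i)$, for permutations $\pi_l$ of $N$, omitting loops and repeated edges. Put $\nu_i(x)=\sum_l\bigl(x_{\pi_l(i)}+x_{\pi_l^{-1}(i)}\bigr)$. Call a labelling \emph{narrow} if it has exactly $\lceil n/2\rceil-1$ red agents.

\begin{lemma}\label{lem:layer}
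There is an absolute constant $\beta\in(0,1)$ such that the following holds for all large $d$. For every network with $n\ge d^3$ agents and degrees at most $d$, there are permutations $\pi_1,\dots,\pi_d$ such that:
\begin{enumerate}
\item[(a)] for every $i$, the list consisting of $i$, its neighbours and the $2d$ agents $\pi_l^{\pm1}(i)$ has at most six repetitions, and it has none for all but $n/\sqrt d$ agents $i$;
\item[(b)] $|\sum_{i\in U}\nu_i(x)|\le5(\sqrt{d|U|n}+n)$ for every narrow $x$ and every $U\subseteq N$;
\item[(c)] $\sum_i|\mu_i(x)+\nu_i(x)|\ge\beta\sqrt d\,n$ for every narrow $x$.
\end{enumerate}
\end{lemma}

In the appendix we combine Lemmas~\ref{lem:network}, \ref{lem:tail} and~\ref{lem:layer} to obtain the following.

\begin{theorem}\label{thm:exact}
There is an absolute constant $c>0$ such that, for every $\alpha\in(0,1]$ and every $d$ large enough in terms of $\alpha$, some network in $\Net(d,d^{-\alpha})$ has at least $c\alpha^2n$ agents free of illusion under every labelling.
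\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $(\kappa_d)$ be a sequence in $(0,\frac12]$. Let $q_d$ be the supremum of those $q$ for which every network in $\Net(d,\kappa_d)$ admits a $q$-majority illusion. Then $q_d\to1$ if and only if $\ln(1/\kappa_d)/\ln d\to0$.
\end{corollary}

\begin{proof}
If the ratio tends to zero, apply Corollary~\ref{cor:induce}. Otherwise there is $\alpha\in(0,1]$ with $\kappa_d\le d^{-\alpha}$ for infinitely many $d$. For all large such $d$, Theorem~\ref{thm:exact} gives $q_d\le1-c\alpha^2$.
\end{proof}

\section{Verifying Illusion}\label{sec:verify}

The problem \textsc{$q$-majority illusion} asks whether a given network admits a $q$-majority illusion. It is NP-complete for every rational $q\in(\frac12,1]$ \cite[Theorem~1]{GLRT}. We show that on clustered networks of large degree the hardness survives at $q=1$ alone.

\paragraph{Clustering gadget.}
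Given an agent $v$ and an integer $r\ge20$, create a clique $Q$ of $2r+1$ agents, a clique $K$ of $2r$ agents, and three further agents $y,z,z'$. Choose a set $P$ of five agents of $K$. Join every agent of $Q$ to $v,y,z,z'$ and to all of $P$. Join $y$ to $v$ and to all of $P$. We write $x(A)=\sum_{j\in A}x_j$.

\begin{lemma}\label{lem:gadget}
Let $G'$ be obtained from a network $G$ by attaching a separate clustering gadget to each agent. Then $G'$ admits a $1$-majority illusion if and only if $G$ does.
\end{lemma}

\begin{proof}
Take a $1$-majority illusion on $G$. In each gadget colour $y,z,z'$ blue and $P$ red, and arrange that $x(Q)=1$ and $x(K)=2$. The labels of the gadget sum to $0$, and the red lead at $v$ is unchanged. The lead is at least $5$ at $y$, and at least $1$ at every other agent of the gadget. This is a $1$-majority illusion on $G'$.

Conversely, take a $1$-majority illusion on $G'$, and consider the gadget of $v$. Agent $z$ forces $x(Q)\ge1$. The agents of $K\setminus P$ cannot all be blue, as they would then see a blue majority. A red one forces $x(K)\ge2$. The gadget contributes the nonnegative even number $g_v=x(Q)+x_y$ to the lead at $v$, and its labels sum to at least $g_v$.

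Now delete the gadgets. For each $v$, select $g_v/2$ of its blue neighbours in $G$, or all of them if there are fewer. Recolour the selected agents red. Every lead in $G$ is then positive. The recolouring adds at most $\sum_vg_v$ to the sum of the labels, and the deletion removed at least as much. So red is still a strict minority.
\end{proof}

\begin{theorem}\label{thm:complexity}
Fix $\kappa\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $q<1$ and every $d$ large enough in terms of $q$ and $\kappa$, all networks in $\Net(d,\kappa)$ are yes-instances of \textsc{$q$-majority illusion}.
\item[(b)] For every fixed $d$, \textsc{$1$-majority illusion} is NP-complete on $\Net(d,\kappa)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Corollary~\ref{cor:induce}, applied with $\min\{\kappa,\frac12\}$. For (b), membership in NP is clear, and we reduce from the unrestricted problem. We may assume that the input $G$ has $n\ge2d$ agents, none isolated. Construct $G'$ with $r=n\lceil20/(1-\kappa)\rceil$. By Lemma~\ref{lem:gadget}, it remains to check that $G'\in\Net(d,\kappa)$.

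The network $G'$ has $n(4r+5)\ge8rd$ agents and degrees in $[2r-1,5r]$, so the degree bounds hold. Call an agent \emph{inner} if it lies in some $Q$ or some $K\setminus P$. Every agent $i$ has at most $n+9$ neighbours that are not inner, and every inner neighbour $j$ satisfies $|E(i)\cap E(j)|\ge d_j-10$. Hence $\cl(i)\ge1-(n+19)/(2r-1)\ge\kappa$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In networks with degrees between $d$ and $n/d$, closure $d^{-o(1)}$ at every agent allows a minority to look like a majority to almost everybody, and no fixed negative power of $d$ guarantees this. Several questions remain.

\begin{itemize}
\item Theorems~\ref{thm:induce} and~\ref{thm:tight} match for $\eta$-minorities. For arbitrary minorities and closure $d^{-\alpha}$, we only know that the largest fraction that can be kept free of illusion lies between $\Omega(\alpha^2)$ and $O(\alpha)$. What is its order?
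\item Our constants are too large to say anything at the degrees found in practice. How well does the labelling of Section~\ref{sec:induce} perform on real networks?
\item One round of majority updates turns every agent under illusion red. When do further rounds lead a clustered network to full consensus on the minority opinion?
\end{itemize}

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:tight}: the two lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $\Lambda(s)=\sum_l\Pb(Z_l<-s)$. We first show that
\begin{equation}\label{eq:power}
T(s)\le\frac{2s}\gamma\,\Lambda(s)\qquad\text{for }s\ge1/k .
\end{equation}
Fix a value $y<0$ of $Y_1$, and let $r$ be the number of indices with $a_l|y|>s$. These are the first $r$ indices, and their weights sum to $(r/k)^\gamma$. It suffices to prove $|y|(r/k)^\gamma\le2sr/\gamma$ and average over $y$. This is clear for $r=0$. For $r=k$ it follows from $|y|\le2\le2sk$. For $0<r<k$ it follows from
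\[
s\ge a_{r+1}|y|\ge\frac{\gamma(r+1)^{\gamma-1}}{k^\gamma}\,|y|\ge\frac\gamma{2r}\Bigl(\frac rk\Bigr)^\gamma|y| .
\]

Let $\theta=\min\{T(t)/t,1/8\}$. We choose $s\ge t$ and events $F_l$, with the pairs $(Z_l,\one_{F_l})$ independent, such that
\[
\{Z_l<-s\}\subseteq F_l\subseteq\{Z_l\le-s\},\qquad\sum_l\Ex\bigl[|Z_l|\one_{F_l}\bigr]=\theta s .
\]
If $T(t)\le t/8$, take $s=t$ and $F_l=\{Z_l<-t\}$. Otherwise let $s=\inf\{s'\ge t:T(s')\le s'/8\}$. Since $T$ is nonincreasing and right-continuous, we have $s>t$ and
\[
T(s)\le s/8\le\sum_l\Ex\bigl[|Z_l|\one_{Z_l\le-s}\bigr].
\]
So we can include each event $\{Z_l=-s\}$ in $F_l$ according to an independent coin of suitable bias.

Put $\Lambda'=\sum_l\Pb(F_l)$. Clearly $\Lambda'\le\theta\le1/8$. By \eqref{eq:power},
\[
\theta s=T(s)+s(\Lambda'-\Lambda(s))\le2s\Lambda'/\gamma,
\]
so $\Lambda'\ge\gamma\theta/2$.

For $I\subseteq[k]$, let $H_I$ be the event that no $F_l$ with $l\in I$ occurs and that $\sum_{l\in I}Z_l<s/4$. The first condition holds with probability at least $7/8$. Given it, the variables $Z_l$ with $l\in I$ are independent and at least $-s$. Their conditional means are $\Ex[|Z_l|\one_{F_l}]/(1-\Pb(F_l))$, which are nonnegative and sum to at most $s/7$. Apply (F) to the variables $Z_l+s$, with $M=8s/7$. Since $s/7+M/12<s/4$, we obtain $\Pb(H_I)\ge\frac78\cdot\frac1{13}\ge\frac1{15}$.

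The events $F_l\cap H_{[k]\setminus\{l\}}$ are disjoint, and each implies $S<-3s/4$. Hence $\Pb(S\le-t/2)\ge\Lambda'/15\ge\gamma\theta/30$, which is the first claim. It implies the second claim when $\theta=1/8$. Otherwise $s=t$, and $\Pb(S\le t/2)\ge\Pb(H_{[k]})\ge1/15$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
\emph{Choosing the maps.} Take all vectors in $[-1,1]^m$ whose entries are multiples of $1/b$, and subtract from each its mean. Let $\mathcal Y$ be the resulting set, so that $|\mathcal Y|\le(2b+1)^m\le(n+1)^m$. For $y\in\mathcal Y$, let $S$ be the weighted sum in which $Y_1$ is a uniformly random entry of $y$, and let $s_i=\sum_la_ly_{h_l(i)}$.

First choose all values $h_l(i)$ independently and uniformly. Then the $s_i$ are independent copies of $S$. A sum $\Sigma$ of independent $[0,1]$-valued variables satisfies $\Ex e^{\Sigma}\le e^{2\Ex\Sigma}$ and $\Ex e^{-\Sigma}\le e^{-\Ex\Sigma/2}$. So each of the four inequalities in \eqref{eq:sample} fails with probability at most $e^{-\zeta n}=(n+1)^{-3km}$. The probability of a failure for some $y\in\mathcal Y$ is therefore less than $(n+1)^{-km}$.

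The vector of class sizes of $h_l$ has at most $(n+1)^m$ possible values, and $(b,\dots,b)$ is the most likely one. Thus, with probability at least $(n+1)^{-km}$, every $h_l$ takes every value $b$ times. We can therefore fix maps with this property for which \eqref{eq:sample} holds for all $y\in\mathcal Y$. For these maps $\sum_is_i=0$.

\emph{Property (a).} Draw the edges according to \eqref{eq:w}. Including the term $j=i$, we have $\sum_jw_{ij}=D$, and every $w_{ij}$ is at most $1$. The hypotheses give $D\ge b^{0.1}$. By Chernoff's inequality and a union bound, the degree estimates hold with probability tending to $1$.

Within each class of $h_1$, the network contains a binomial random graph on $b$ agents with edge probability $p=a_1^2D/b$. Here $p^2b\ge b^{0.1}$. With probability tending to $1$, in all these graphs every agent has at least $0.99pb$ neighbours and every pair has at least $0.99p^2b$ common neighbours. This gives (a), since $p^3b^2=a_1^6D^3/b$.

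\emph{Property (b).} Given $x$, define $v\in[-1,1]^m$ by
\[
v_r=\frac1b\sum_la_l\sum_{j:\,h_l(j)=r}x_j .
\]
Its mean is $\bar x$, and $\sum_jw_{ij}x_j=D\sum_la_lv_{h_l(i)}$. Round each entry of $v$ to the nearest multiple of $1/b$, and subtract the mean. This gives $y\in\mathcal Y$ with $|v_r-\bar x-y_r|\le1/b$ for all $r$. Use the corresponding $S$ and $s_i$, and put $e_i=\mu_i(x)-D(\bar x+s_i)$. If $A$ is the adjacency matrix, then
\[
\Bigl|e_i-\sum_{j\ne i}(A_{ij}-w_{ij})x_j\Bigr|\le w_{ii}+D/b\le2 .
\]
For fixed $x$ and $U$, the sum $\sum_{i\in U}\sum_{j\ne i}(A_{ij}-w_{ij})x_j$ consists of independent centred terms, one for each pair of agents. They are bounded by $2$ in absolute value and have total variance at most $4D|U|$. By Bernstein's inequality, the sum exceeds $4\sqrt{D|U|n}+3n$ in absolute value with probability at most $2e^{-2n}$. A union bound over the $4^n$ pairs $(x,U)$ shows that \eqref{eq:noise} holds for all of them with probability tending to $1$.
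\end{proof}

\subsection*{Proof of Theorem~\ref{thm:exact}}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Since $\rho<\gamma/240$, Lemma~\ref{lem:weights} gives $T(t)\le30t\rho/\gamma<t/8$. Define
\[
X_l=Z_l\one_{Z_l\ge-t}-\Ex[Z_l\one_{Z_l\ge-t}],\qquad X=\sum_lX_l,\qquad J=\sum_l|Z_l|\one_{Z_l<-t}.
\]
Then $S=X+T(t)-J$ and $\Ex J=T(t)$. In particular, $\Pb(X\le-t)\le\rho$. The $X_l$ are independent, centred and at least $-9t/8$.

We claim that $\Ex e^{-X/(4t)}\le e$. If not, there is $\theta\in(0,1/(4t))$ with $\Ex e^{-\theta X}=e$. For $z\le1$ we have
\[
e^{2z}-1-2z\le8(e^z-1-z),
\]
because the right side minus the left vanishes at $0$ and has derivative $2(e^z-1)(3-e^z)$. Taking $z=-\theta X_l$ gives
\[
\Ex e^{-2\theta X_l}\le1+8(\Ex e^{-\theta X_l}-1)\le(\Ex e^{-\theta X_l})^8 ,
\]
and so $\Ex e^{-2\theta X}\le e^8$. By the Paley--Zygmund inequality, $e^{-\theta X}\ge e/2$ has probability at least $e^{-6}/4>1/2000$. But this event implies $X\le-4t(1-\ln2)\le-t$, a contradiction.

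The claim gives $\Ex[(-X)_+^2]\le2e(4t)^2\le96t^2$. The lemma now follows from
\[
(-S-u)_+\le J+(-X-u)_+\le J+\frac{(-X)_+^2}{4u}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Choose the permutations independently and uniformly. We show that each property holds with probability tending to $1$ as $d\to\infty$.

(a) Fix $i$. Given the earlier permutations, $\pi_l$ causes a repetition in the list with probability at most $(6d+4)/n\le7d/n$. So at least $r$ permutations cause repetitions with probability at most $(7d^2/n)^r$. For $r=4$ this is $O(n^{-4/3})$, and a union bound gives the first claim. For $r=1$ it is at most $7/d$, and Markov's inequality gives the second.

(b) Fix $x$ and $U$. The sum $\sum_l\sum_{i\in U}x_{\pi_l(i)}$ comes from $d$ independent samples without replacement. Its mean is $d|U|\bar x$, which is at most $2d$ in absolute value. By Hoeffding's inequality, it deviates from the mean by more than $2\sqrt{d|U|n}$ with probability at most $2e^{-2n}$. The same holds for the inverse permutations. Take a union bound over all $(x,U)$.

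(c) Fix a narrow $x$. We process $r=\lfloor n/8\rfloor$ agents in turn. To process $i$, we first reveal all the values $\pi_l^{-1}(i)$, and then all the values $\pi_l(i)$. At most $n/4$ values of each permutation are ever revealed. So at each step we can choose an agent $i$ for which at least $d/2$ of the values $\pi_l(i)$ are still hidden.

Revealing the values $\pi_l^{-1}(i)$ uncovers one of these only if it produces a fixed point at $i$. This has probability at most $2d/n$. Otherwise the hidden values $\pi_l(i)$ are conditionally independent, and each is uniform on the agents not yet revealed as values of $\pi_l$. These include at least $n/5$ agents of each colour. By (R), the conditional probability of
\[
|\mu_i(x)+\nu_i(x)|\le17\beta\sqrt d
\]
is $O(\beta)+o(1)$. Choose $\beta$ so that it is at most $2^{-40}$ for large $d$. The probability that this event occurs in at least $r/2$ steps is then at most $2^r2^{-20r}=o(2^{-n})$. If it occurs in fewer steps, the sum in (c) is at least $17\beta\sqrt d\,r/2\ge\beta\sqrt d\,n$. Take a union bound over $x$.
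\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\sigma=(\beta/20)^2$, and let $R$ be a large absolute constant. The implied constants below are absolute and do not depend on $R$, and $d$ is large in terms of $\alpha$ and $R$. Set
\begin{gather*}
\gamma=\alpha/10,\qquad k=\lceil\sqrt d\,\rceil,\qquad b=\lceil d^{1+\alpha/2}\rceil,\qquad D=\sigma d,\\
t=\frac R{\gamma\sqrt d},\qquad\varepsilon=\frac{\gamma^2}{R^4},\qquad u=\frac t{\sqrt\varepsilon}.
\end{gather*}
Then $t\ge1/k$, $\zeta=o(d^{-1/2})$ and $\varepsilon u=t^2/u=1/(R\sqrt d)$. Also $a_1=(1+o(1))d^{-\alpha/20}$, so $a_1^4D^2\ge b^{1.1}$.

\emph{The network.} Apply Lemma~\ref{lem:network} with $\varphi_1(s)=\one_{s\le-t/2}$ and $\varphi_2(s)=(-s-u)_+/2$, and let $\mu_i$ denote the red leads in that network. Add the regular layer of Lemma~\ref{lem:layer}. In the resulting network all degrees lie in $[2d-6,3d]$, and every closure is at least
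\[
\frac{0.9\,a_1^6D^3}{9d^2b}=\Omega(d^{-0.8\alpha}).
\]
So the network belongs to $\Net(d,d^{-\alpha})$.

Recolouring an agent red never decreases a red lead, so it suffices to consider a narrow labelling $x$. Put $M_i=\mu_i(x)+\nu_i(x)$ and $U=\{i:M_i\le0\}$. For all but $n/\sqrt d$ agents, $M_i$ is the red lead in the final network. It therefore suffices to show that $|U|>\varepsilon n$, since then $c=1/(200R^4)$ works. Suppose that $|U|\le\varepsilon n$.

\emph{The negative leads are large in total.} Since $\bar x<0$, $\sum_is_i=0$ and $\sum_i\nu_i(x)=2dn\bar x$, inequality \eqref{eq:noise} gives
\[
\sum_iM_i\le5(\sqrt D\,n+n)\le\beta\sqrt d\,n/2 .
\]
Together with Lemma~\ref{lem:layer}(c), this yields
\begin{equation}\label{eq:negative}
\sum_{i\in U}(-M_i)=\frac12\Bigl(\sum_i|M_i|-\sum_iM_i\Bigr)\ge\frac{\beta\sqrt d\,n}4 .
\end{equation}

\emph{A small set cannot carry them.} Write $M_i=Ds_i+f_i$, where $f_i=D\bar x+e_i+\nu_i(x)$. By \eqref{eq:noise}, Lemma~\ref{lem:layer}(b) and $|\bar x|\le2/n$,
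\begin{equation}\label{eq:f}
\Bigl|\sum_{i\in V}f_i\Bigr|\le11\bigl(\sqrt{d|V|n}+n\bigr)\qquad\text{for all }V\subseteq N .
\end{equation}
Take $V=\{i\notin U:s_i\le-t/2\}$. Each $i\in V$ has $f_i\ge Dt/2=\sigma R\sqrt d/(2\gamma)$. By \eqref{eq:f}, either $|V|\le n/d$ or $|V|\le(44\gamma/(\sigma R))^2n$. Hence \eqref{eq:sample} for $\varphi_1$ gives
\[
\rho=\Pb(S\le-t/2)\le2\bigl(\varepsilon+|V|/n+\zeta\bigr)=O(\gamma^2/R^2).
\]
For large $R$ this is below $\gamma/2000$. Lemma~\ref{lem:tail} then gives $\Ex(-S-u)_+=O(1/(R\sqrt d))$. By \eqref{eq:sample} for $\varphi_2$,
\[
\sum_{i\in U}(-s_i)\le\varepsilon un+\sum_i(-s_i-u)_+=O\Bigl(\frac n{R\sqrt d}\Bigr).
\]
Applying \eqref{eq:f} to $U$, we conclude that
\[
\sum_{i\in U}(-M_i)\le D\sum_{i\in U}(-s_i)+11\bigl(\sqrt{\varepsilon d}\,n+n\bigr)=O\Bigl(\frac{\sqrt d\,n}R\Bigr).
\]
For a sufficiently large absolute constant $R$, this contradicts \eqref{eq:negative}.
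\end{proof}

\end{document}
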